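# Cloaking a distance at the square of the volumetric scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the geodesic distances among $n$ points on a $d$-dimensional manifold of bounded curvature can be recovered from a random geometric graph. Huang, Jiradilok, and Mossel achieve uniform error $n^{-2/(d+5)}$ and prove a lower bound $n^{-6/(d+2)}$, both up to logarithms. We show that, for a typical set of $n$ points on the flat torus, a metric with curvature tending to zero can lengthen one distance by $n^{-2/(d-2)-o(1)}$ while leaving all the others exactly unchanged.

Consequently, if the sampling measure is lower Ahlfors regular above the sample spacing $n^{-1/d}$, the minimax error is $n^{-2/(d+O(1))}$, and their exponent is optimal to leading order. If regularity is required at all scales, as in their theorem, we prove the lower bound $n^{-18/(5(d-2))-o(1)}$.

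## 1. Introduction

A random geometric graph records one noisy measurement of each distance among $n$ points sampled from a manifold. The first algorithms for denoising these measurements [HJM24, HJM25, FMR25] had errors above the sample spacing $n^{-1/d}$. The algorithm ORDER of Huang, Jiradilok, and Mossel [HJM26a] passes this volumetric barrier by averaging over thin rings. Its error, $n^{-2/(d+5)}$ up to logarithms, is roughly the square of the spacing. The lower bound of [HJM25] is roughly the sixth power.

There is a natural reason to expect further improvement. ORDER estimates a distance by averaging near one geodesic, but a change of metric along that geodesic also affects the many sample geodesics that cross it. One could hope to detect the change by tomography.

In this paper we show that all of this additional information can be erased, almost up to the square of the spacing. An improvement of the leading exponent $2/d$ must therefore use properties of the sampling measure on sets too small to be expected to contain a sample point. We also limit what those properties can achieve.

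### 1.1. Formal statements of the main results

**Setting.** Throughout, $d\ge3$. We use the soft random geometric graph of [HJM26a].

1. $M$ is a closed connected $d$-manifold with sectional curvatures in $[-1,1]$, injectivity radius at least $1/4$, and diameter at most $\sqrt d$.
2. The probability measure $\mu$ is *regular above scale $\rho$*: $\mu(B(x,r))\ge c_dr^d$ for all $x$ and all $\rho\le r\le1/4$. Here $c_d$ is a quarter of the volume of the Euclidean unit ball. The case $\rho=0$ is the lower Ahlfors regularity assumed in [HJM26a].
3. $X_1,\dots,X_n$ are independent samples from $\mu$.
4. Edges $\{i,k\}$ appear independently with probabilities $\mathsf s_n\,\mathrm p(|X_iX_k|)$. Here $|xy|$ is geodesic distance, $\mathsf s_n\in(0,1]$, and $\mathrm p:[0,\sqrt d]\to[0,1]$ is a known non-increasing link.

Let $\mathcal R_n(\rho)$ be the infimum of the errors $r$ for which some estimator satisfies $\max_{i,k}\big|\hat d(i,k)-|X_iX_k|\big|\le r$ with probability at least $2/3$, for every such $(M,\mu)$.

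Our examples live on $\mathbb T=\mathbb R^d/\mathbb Z^d$. Write $|xy|_f$ for the distance of the metric $\exp(2f)|dx|^2$ on $\mathbb T$. When $\|f\|_{C^2}$ is small, its curvature is $O(\|f\|_{C^2})$ and it satisfies condition 1.

**Theorem 1.1 (Cloaking one distance).** *Fix $\varepsilon>0$, and let $X_1,\dots,X_n$ be independent and uniform on $\mathbb T$. With probability $1-o(1)$ there is a smooth $f$, with $\|f\|_{C^2}\le1/\log n$ and $\|f\|_{C^1}\le n^{-1/d}$, such that*
$$|X_iX_k|_f=|X_iX_k|_0\qquad\text{for all }\{i,k\}\ne\{1,2\},$$
$$n^{-\frac2{d-2}-\varepsilon}\le|X_1X_2|_f-|X_1X_2|_0\le n^{-\frac2{d-2}}.$$

**Remark 1.2 (Sharpness).** With high probability, some sample point lies within $(\log^2n/n)^{1/(d-1)}$ of the middle third of the segment $X_1X_2$. By the triangle inequality through that point, no metric preserving the other distances can lengthen this one by more than $n^{-2/(d-1)+o(1)}$.

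**Theorem 1.3 (Regularity above the sample spacing).** *For every Lipschitz link and every $\mathsf s_n$,*
$$\mathcal R_n(n^{-1/d})\ge n^{-\frac2{d-2}-o(1)}.$$
*If $\mathsf s_n=1$ and $\mathrm p$ is $C^2$ with $\mathrm p'<0$, then $\mathcal R_n(n^{-1/d})\le C(\log^2n/n)^{2/(d+4)}$.*

**Remark 1.4 (Consequence for ORDER).** The analysis of ORDER uses the sampling measure through the occupancy of balls and ring slabs [HJM26a, Lemmas 2.14 and 6.5]. In our example, every small ball or box of volume at least $1/(n\log n)$ has mass at least half its volume. Since $f$ is polynomially small in $C^1$, each ring slab contains a box of comparable volume. Thus no analysis based only on such occupancy can replace $d+5$ by a number below $d-2$.

**Theorem 1.5 (Regularity at all scales).** *For every link that is bi-Lipschitz on $[0,\sqrt d]$ and every $\mathsf s_n$,*
$$\mathcal R_n(0)\ge n^{-\frac{18}{5(d-2)}-o(1)}.$$

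Both lower bounds hold even if the estimator is given the coordinates of the points in $\mathbb T$. The table compares the rates for dense graphs, omitting factors $n^{o(1)}$.

| Regularity of $\mu$ | Upper bound | Earlier lower bound | New lower bound |
|---|---|---|---|
| above $n^{-1/d}$ | $n^{-2/(d+4)}$ (Theorem 1.3) | $n^{-6/(d+2)}$ | $n^{-2/(d-2)}$ |
| at all scales | $n^{-2/(d+5)}$ [HJM26a] | $n^{-6/(d+2)}$ | $n^{-3.6/(d-2)}$ |

**Remark 1.6 (What remains open).** Theorem 1.5 holds under the assumptions of [HJM26a] and improves the earlier bound for $d\ge9$. It does not determine the leading constant in that model, which lies between $2$ and $18/5$.

### 1.2. Related work

The closest lower bound is [HJM25, Theorem 1.8], which uses a single small conformal bump on a flat torus. We borrow that setting and the two-hypothesis argument. As there, our manifolds depend on $n$ and satisfy uniform geometric bounds. Sharp bounds for general metric measure spaces appear in [HJM26b], where the hard instances are not manifolds. Our upper bound combines the clusters of [HJM26b] with the second-order gain that underlies ORDER.

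Arias-Castro and Chau [ACC20] show that the square of the spacing is the minimax scale for distances on an embedded surface. They also choose the surface after the points, but their data are ambient coordinates, so no geodesic distance has to be preserved. Functions invisible to X-rays from finitely many directions are the classical ghosts of tomography [Lou79]. Theorem 1.1 is a nonlinear, quantitative relative of these. The symmetry behind Theorem 1.5 is modeled on lower bounds for Huber's contamination model [Hub64].

### 1.3. Proof overview

**Tubes that hide tubes.** A conformal factor of height $h^2$ on a tube of radius $h$ has bounded curvature and changes the length of the axis by about $h^2$. A long transversal segment changes by only $h^3$, so a tube of radius $h^{3/2}$ can restore it. That tube disturbs further segments, which need still thinner tubes. We assign each segment a width, determined mainly by the area of the triangle it spans with the axis after projection. These widths are large enough to absorb all disturbances. They are also small enough for the tubes to be sparse when $nh^{d-2}\ll1$.

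**Nearly collinear points.** Some segments run so close to earlier ones that there is no room for a tube of the assigned width. We therefore restore the directions at both ends of each geodesic, as well as its length. If only radius $\tau$ is available, the segment is shadowed at scale $\tau$ by restored ones. Its length error is then already of order $\tau^2$, which a tube of radius $\tau$ can correct.

**Regularity at all scales.** Here a constant fraction of the sample is independent of the metric, so most segments cannot be restored. We draw half of the points from hidden atoms and overcorrect the segments between atoms. Each atomic vertex then sees, on average, the opposite perturbation.

**Organization of the paper.** Sections 2–4 contain the basic events, the geometric tools, and the widths. Sections 5, 6, and 7 prove Theorems 1.1, 1.3, and 1.5. The appendix contains the deferred geometric proofs.

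## 2. Setup and basic events

Constants $c,C$ may depend on $d$, $\varepsilon$, and the link, and $n$ is large. A *segment* is a Euclidean segment of length at most $L=2\sqrt d$, possibly a point. A *plane* is an affine $2$-plane.

Fix $\beta$ with $\frac1{d-2}<\beta<\frac1{d-2}+\frac\varepsilon2$. Through Section 5, put
$$h=n^{-\beta},\qquad H=h^{1-10\delta},\qquad m=(\log n)^{2d+2},\qquad\theta=\exp(-\sqrt{\log n}),$$
where $\delta\in(0,1/20)$ is so small that $nH^{d-2}\le n^{-\delta}$. For all fixed $c,C>0$ we have $m^C\ll\theta^{-c}$ and $\theta^{-C}\ll h^{-c}$.

Translate so that $X_1=0$. Let $\mathcal X\subset\mathbb R^d$ be the set of all lifts of the sample, and let $u\in[-\frac12,\frac12)^d$ be the lift of $X_2$. Let $\pi$ be the orthogonal projection onto $u^\perp$.

A *chord* is a segment $[x,y]$ with distinct $x,y\in\mathcal X$ and $\|y-x\|_\infty\le0.7$. Each pair of indices has at most $2^d$ chords modulo $\mathbb Z^d$. The translates of $e_0=[0,u]$ are the *targets*. A chord is *long* if its length exceeds $h/(2\theta)$, and *short* otherwise.

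**Lemma 2.1 (General position).** *With probability $1-o(1)$:*

*(a) $|u|\ge1/\log n$ and $\|u\|_\infty\le\frac12-1/\log n$. The only points of $\mathcal X\cap B(0,\log^3n)$ within $H$ of $\mathbb Ru$ are $0$ and $u$.*

*(b) For every plane and every ball of radius $\log n$, at most $C$ indices have a lift in the ball within $H$ of the plane.*

*Proof.* The bounds on $u$ are immediate. The indices $i\ge3$ contribute $O(nH^{d-1}\log^3n)=o(1)$ points to (a) in expectation. Another lift of $X_1$ or $X_2$ requires $|\pi j|\le H$ for one of $O(\log^{3d}n)$ nonzero lattice vectors $j$. Each such event has probability $O(H^{d-1})$.

Modulo $\mathbb Z^d$, each region in (b) lies in one of $n^{O(1)}$ fixed sets of volume $O(H^{d-2}\log^2n)$. Such a set receives $k$ indices $i\ge3$ with probability at most $(Cn^{-\delta}\log^2n)^k$. Take $k$ to be a large constant. ∎

We work on this event from now on.

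## 3. Geometric comparison tools

For a smooth $f$ on $\mathbb R^d$, let $\mathrm d_f$ be the distance of $\exp(2f)|dx|^2$, and set
$$E_f(x,y)=\mathrm d_f(x,y)-|x-y|.$$
Call $[x,y]$ *exact* if both $E_f$ and its gradient in $(x,y)$ vanish there.

Below, $v=y-x$ and $0<\ell=|v|\le L$. The superscript $\perp$ denotes the component orthogonal to $v$. All conformal exponents have $C^2$ norm at most $\eta$, which is below a small constant depending on $d$. The three lemmas are proved in the appendix.

**Lemma 3.1 (Perturbing a geodesic).**

*(a) There is exactly one geodesic $\gamma_f:[0,1]\to\mathbb R^d$ from $x$ to $y$ of length at most $2L$. It is minimizing and depends smoothly on $(x,y)$, with $\|\partial_{x,y}\gamma_f\|_{C^1}\le C$.*

*(b) Put $I=\ell\int_0^1|\nabla\phi(\gamma_f)|\,dt$ and $\zeta=\gamma_{f+\phi}-\gamma_f$. Then $\|\zeta\|_{C^1}\le C\ell I$. Up to errors $O(\eta\ell I)$,*
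$$\dot\zeta(0)^\perp=-\ell^2\int_0^1(1-t)\nabla^\perp\phi(\gamma_f)\,dt,\qquad\dot\zeta(1)^\perp=\ell^2\int_0^1t\,\nabla^\perp\phi(\gamma_f)\,dt.$$

*(c) $E_{f+\phi}-E_f=\ell\int_0^1\phi(\gamma_f)\,dt+O\big(\eta\ell\int_0^1|\phi(\gamma_f)|\,dt+\ell I^2\big)$.*

By (a), adding a function that vanishes near $\gamma_f$ changes neither the geodesic nor its length, and preserves exactness.

**Lemma 3.2 (Moving the endpoints).** *Suppose $|f|\le h^2$ and $|\nabla f|\le h$. If $\ell\ge h$, or if $f$ vanishes at $x$ or at $y$, then*
$$|D^2E_f(x,y)|\le C\Big(h+\ell\int_0^1|D^2f(\gamma_f)|\,dt\Big).$$

**Lemma 3.3 (Restoring one segment).** *Let $f(x)=f(y)=0$, $0<\lambda\le c$, and $0<\tau\le c\ell$. Suppose that, at $(x,y)$,*
$$|E_f|\le\lambda\tau^2\ell,\qquad|\nabla E_f|\le\lambda\tau\ell.$$
*Let $\Omega\subset[\frac14,\frac34]$ have measure at least $\frac18$. Then there is a smooth $\phi$, supported within $\tau$ of $\gamma_f(\Omega)$, such that $[x,y]$ is exact for $f+\phi$ and $|D^i\phi|\le C\lambda\tau^{2-i}$ for $i=0,1,2$.*

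## 4. Widths and good events on the latent locations

**Definition 4.1 (Width).** For a segment $e=[x,y]$ and $j\in\mathbb Z^d$, put
$$R_j(e)=h+\max_{z\in e}|\pi(z-j)|,\qquad W_j(e)=hR_j(e)+|\pi(x-j)\wedge\pi(y-j)|,$$
$$W(e)=\min_j\,\exp(\operatorname{dist}(j,e))\,W_j(e),\qquad w(e)=h\,\big(h^2/W(e)\big)^{(1-\delta)/2}.$$

We have $h^2\le W(e)\le C$. Hence $w(e)\le h$, with equality for targets, and a minimizing $j$ lies within $C\log n$ of $e$. Call $j$ *relevant* for $e$ if $\operatorname{dist}(j,e)\le\log^2n$. For a non-target chord and a relevant $j$, Lemma 2.1(a) gives
$$R_j(e)\ge H,\qquad hH\le W_j(e)\le2R_j(e)^2.\tag{4.1}$$

Suppose a subsegment $e'$ occupies a fraction $\alpha$ of $e$. Its wedge product is $\alpha$ times that of $e$. Also $R_j(e)\le R_j(e')+|\pi(y-x)|$ and $\alpha|\pi(y-x)|\le2R_j(e')$. Therefore
$$\alpha R_j(e)\le3R_j(e'),\qquad\alpha W_j(e)\le3W_j(e').\tag{4.2}$$

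**Lemma 4.2 (Comparison of widths).** *If a fraction $\alpha$ of $e$ lies within $Ah$ of a segment $b$, where $1\le A\le1/h$, then*
$$\alpha W(e)\le CA^2W(b),\qquad\alpha\,w(b)^2\le CA^2\alpha^\delta w(e)^2.$$

*Proof.* That part of $e$ is a subsegment $e'$ whose endpoints are within $Ah$ of two points of $b$. Thus $R_j(e')\le R_j(b)+Ah$, and the wedge term of $e'$ exceeds that of $b$ by at most $2AhR_j(b)+A^2h^2$. So $W_j(e')\le CA^2W_j(b)$. The first claim follows from (4.2) and $\operatorname{dist}(j,e)\le\operatorname{dist}(j,b)+C$. Raising it to the power $1-\delta$ gives the second. ∎

The next lemma selects the part $U_e$ of a chord that may carry its tube. For a target, let $U_e$ be its middle half.

**Lemma 4.3 (Room for the tubes).** *With probability $1-o(1)$, every long non-target chord $e$ has a subset $U_e$ of its middle half, of length at least $|e|/4$ and with $U_{e+j}=U_e+j$, such that the following hold.*

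*(i) $U_e$ is at distance at least $10h$ from $\mathcal X$ and from the targets.*

*(ii) At most $m$ non-target chords $b$ satisfy both $W(b)\le h^{-\delta/2}W(e)$ and $\operatorname{dist}(b,U_e)\le h^{-\delta/2}w(b)$.*

*(iii) For every segment $\sigma$, at most $m$ long chords $b$ satisfy $\operatorname{dist}(U_b,\sigma)\le h^{-\delta/2}w(b)$.*

*Proof.* Give each non-target chord $b$ a *type* $(j,\omega)$, where $j$ attains the minimum in $W(b)$ and $\omega$ is the power of $2$ with $\omega/2<W_j(b)\le\omega$. Then $hH\le\omega\le C$. The radius $r=h^{2-2\delta}\omega^{-1/2}$ satisfies
$$h^{-\delta/2}w(b)<r\le\min\{h,\;h^{8\delta}\sqrt\omega\}.\tag{4.3}$$
Chords within distance $1$ of a given segment have $O(\log^{2d+1}n)=o(m)$ possible types, and their $j$ is relevant for that segment. Say that $b$ is *close to* a point $z$ if
$$\operatorname{dist}(z,b)\le r\quad\text{and}\quad|\pi(z-j)|\ge h^\delta\sqrt\omega.$$

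**Step 1. Few vertices cover the close chords.** We claim that, with high probability, the following holds for every segment $\sigma$ and every type. There are at most $C$ points of $\mathcal X$ such that each chord of that type close to a point of $\sigma$ has one of them as an endpoint.

Condition on $u$ and translate so that $j=0$. Approximate $\sigma$ to within $r$ by a set of $O(1/r)$ points $z^*$, chosen from a fixed family of $n^{O(1)}$ such sets. A close chord $[x,x+v]$ passes within $2r$ of some $z^*$ with $|\pi z^*|\ge\frac12h^\delta\sqrt\omega$. Since $|\pi v|\le2\omega/h$,
$$|\pi z^*\wedge\pi v|\le\omega+2r|\pi v|\le5\omega.$$
So $v$ lies within $10h^{-\delta}\sqrt\omega$ of the plane spanned by $u$ and $z^*$. Given $v$, the point $x$ lies in a set of volume $O(r^{d-1})$. Hence a given pair of indices other than $1,2$ produces such a chord with probability at most
$$Cr^{-1}\,r^{d-1}(h^{-\delta}\sqrt\omega)^{d-2}=Ch^{(2-3\delta)(d-2)}\le CH^{2(d-2)}.$$
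The probability that $k$ disjoint pairs do so is at most $(Cn^{-2\delta})^k$. For a large constant $k$, this survives a union bound over the approximating sets and types. A maximal disjoint family, together with the indices $1,2$, gives the claim.

**Step 2. Chords from one vertex.** Fix one of these points $x$, still with $j=0$. Let $\Pi_x$ be a plane containing $x$ and $\mathbb Ru$, and define the convex set
$$K_x=\{z:\operatorname{dist}(z,\Pi_x)\le2h,\ |\pi z|\le2\omega/H\}.$$
Call $[x,y]$ *exceptional* if $y$ lies within $H$ of $\Pi_x$, or within $H$ of a fixed plane containing $x$ and $\sigma$. By Lemma 2.1(b), there are at most $C$ exceptional chords.

Let a non-exceptional $[x,y]$ of the given type be close to $z\in\sigma$. Let $z'=x+t(y-x)$ be any of its points within $r$ of $z$. We claim that
$$t<r/H\qquad\text{and}\qquad z\in K_x.\tag{4.4}$$
The first assertion holds because $y$ is within $r/t$ of the plane through $x$ and $\sigma$. It gives
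$$|\pi(z-x)|\le r+2t\omega/h\le3h^{8\delta}\sqrt\omega,$$
so $|\pi x|\ge|\pi z|/2$. Next, $H<\operatorname{dist}(y,\Pi_x)\le\omega/|\pi x|$, and hence $|\pi z|\le2\omega/H$. Finally,
$$\operatorname{dist}(z',\Pi_x)\le t\omega/|\pi x|\le2(r/H)h^{-\delta}\sqrt\omega=2h^{1+7\delta}\le h.$$
This proves (4.4).

**Step 3. Definition of $U_e$.** Take $\sigma=e$, for one chord in each translation class. Remove the following sets from the middle half of $e$.

- The points within $10h$ of $\mathcal X$. By Lemma 2.1(b), they occupy a fraction $O(\theta)$ of $e$.
- For each relevant $j$, the points with $|\pi(z-j)|<h^{\delta/2}R_j(e)$. By (4.1) and (4.2), they occupy a fraction at most $6h^{\delta/2}$.
- The sets $K_x$ for the types with $j$ relevant and $\omega\le h^{-2\delta/3}W_j(e)$. A segment in $K_x$ has $W_j\le Ch\omega/H$, so each set occupies a fraction $O(h^{9\delta})$ by (4.2).

The total fraction removed is $o(1)$. Property (i) follows because $h^{\delta/2}H\ge10h$.

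A chord $b$ as in (ii) has $\omega\le Ch^{-\delta/2}W_j(e)\le h^{-2\delta/3}W_j(e)$. By (4.1), $h^\delta\sqrt\omega\le h^{\delta/2}R_j(e)$, so $b$ is close to a point of $U_e$. That point lies in no $K_x$ of this type, so $b$ is exceptional by (4.4).

For a non-target $b$ as in (iii), choose $z\in\sigma$ within $r$ of $z'\in U_b$. Then $|\pi(z-j)|\ge h^{\delta/2}R_j(b)-r\ge h^\delta\sqrt\omega$, so $b$ is close to $z$. Since $t\ge1/4$, it is again exceptional.

There are $O(1)$ exceptional chords per type and $O(1)$ targets near $\sigma$. Summing over types proves (ii) and (iii). ∎

## 5. Restoring all the other distances

### 5.1. The order of the chords

A segment with distinct endpoints in $\mathcal X$ is a *piece* of $e$ if it is shorter than $e$ and lies within $h/\theta$ of $e$. In a sequence of successive pieces, the first $\log n$ terms lie within $H$ of the first one. By Lemma 2.1(b), such sequences have bounded length.

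Let $\mathcal C$ consist of the chords with $\|y-x\|_\infty\le0.6$ and all their iterated pieces. These are all chords. By Lemma 2.1(a), a target has no pieces. Nor is it a piece of another chord, since both endpoints of that chord would lie within $Ch\log n/\theta\le H$ of the target's line.

Let $W^*(e)$ be the maximum of $W$ over $e$ and its iterated pieces. Lemma 4.2 gives $W^*(e)\le\theta^{-C}W(e)$. Order the translation classes in $\mathcal C$ by putting the targets first and then increasing $(W^*(e),|e|)$ lexicographically. Every piece of $e$ precedes $e$, and
$$b\text{ precedes }e\quad\Longrightarrow\quad W(b)\le\theta^{-C}W(e),\quad w(e)\le\theta^{-C}w(b).\tag{5.1}$$

Let $\alpha(e,b)$ be the fraction of $e$ within $m^2h$ of $b$. Say that $e$ *leans on* $b$ if $b$ precedes $e$ and $\alpha(e,b)\ge\theta$.

**Lemma 5.1 (Bounded depth).** *There is a constant $J$ such that, if $e_i$ leans on $e_{i+1}$ for $1\le i<k$, then $k\le J$.*

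*Proof.* If $e_{i+1}$ lies within $t$ of a line, then $e_i$ lies within $3(t+m^2h)/\theta$ of it. For any fixed $k$, all the $e_i$ therefore lie within $(6/\theta)^km^2h\le H$ of the line through $e_k$, and in a ball of radius $\log n$. They belong to distinct translation classes, so Lemma 2.1(b) bounds $k$. ∎

### 5.2. Proof of Theorem 1.1

We construct functions $\phi_b$ in this order, treating all translates of a chord at once. Short chords receive $\phi_b=0$. Writing $f$ for the sum so far, we maintain three properties for the chords already treated.

- **(I1)** For long $b$, the function $\phi_b$ is supported within $2w(b)$ of $U_b$, and $|D^i\phi_b|\le\Lambda_bw(b)^{2-i}$ for $i=0,1,2$.
- **(I2)** The geodesic $\gamma_b$ joining the endpoints of $b$ lies within $w(b)$ of $b$. Every non-target $b$ is exact.
- **(I3)** $\Lambda_b\le m^{-10}$.

By Lemma 4.3(iii), at most $m$ supports contain any point. Thus
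$$|D^if|\le m^{-9}h^{2-i}\quad(i=0,1,2),\qquad f=0\text{ near }\mathcal X.\tag{5.2}$$

**Step 1. The target.** Put $\Lambda_{e_0}=m^{-7J-10}$ and
$$\phi_{e_0}(z)=c\,\Lambda_{e_0}h^2\,\chi\big(\langle z,u\rangle/|u|^2\big)\,\psi(\pi z/h).$$
Here $\chi\ge0$ is a fixed bump supported in $[\frac14,\frac34]$, and $\psi\ge0$ is a radial bump in the unit ball with $\psi(0)>0$. By symmetry $e_0$ remains a geodesic. Its length increases by an amount between $c\Lambda_{e_0}h^2/\log n$ and $h^2$.

**Step 2. Short chords.** Suppose the next chord $e$ is short. If it met the support of an earlier $\phi_b$, it would be a piece of $b$ and would precede $b$. So $f$ vanishes near $e$, and $e$ is exact.

From now on $e=[x,y]$ is long. Write $\ell=|e|$ and $w=w(e)$, and let $\gamma$ be its current geodesic.

**Step 3. The error at the assigned width.** Let $\mathcal N$ be the set of earlier long chords with $\operatorname{dist}(U_b,e)\le h^{-\delta/2}w(b)$. Then $|\mathcal N|\le m$. Put
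$$S=\theta+\sum_{b\in\mathcal N}\Lambda_b\,\alpha(e,b)^\delta\le2m^{-9}.$$
Lemma 4.2, with $A=m^2$, gives
$$\int_e|f|\le Cm^4Sw^2\ell,\qquad\int_e|\nabla f|\le Cm^2Sw\ell.$$
Apply Lemma 3.1 with the flat metric as base. It shows that $|\gamma(t)-x-t(y-x)|\le w/2$, and that the bounds
$$|E_f(x,y)|\le Cm^4S\tau^2\ell,\qquad|\nabla E_f(x,y)|\le Cm^4S\tau\ell\tag{5.3}$$
hold with $\tau=w$.

**Step 4. The available radius.** Let $V\subset[\frac14,\frac34]$ parametrize $U_e$, and let $\mathcal G$ be the union of all earlier geodesics. Let $\tau$ be the largest number in $[0,w]$ for which
$$\Omega=\{t\in V:\operatorname{dist}(\gamma(t),\mathcal G)\ge2\tau\}$$
has measure at least $1/8$. We will prove (5.3) for this $\tau$, so assume $\tau<w$.

By maximality, $\operatorname{dist}(\gamma(t),\mathcal G)\le2\tau$ on a subset of $V$ of measure at least $1/8$. By (5.1), (I2), and Lemma 4.3(i)–(ii), at most $m$ earlier geodesics are involved, and none is a target. One of them, $\gamma_b$, therefore passes within $2\tau$ of both $\gamma(t_1)$ and $\gamma(t_2)$, where $t_1,t_2\in V$ and $t_2-t_1\ge1/(9m)$.

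Parametrize $\gamma$ by arclength as $\Gamma:[0,T]\to\mathbb R^d$. Extend $\gamma_b$ to a complete unit-speed geodesic $\Gamma_b$, with $\gamma_b=\Gamma_b[T_-,T_+]$. Since both original geodesics minimize, we can choose the parametrization so that $t_1T\in[T_-,T_+]$ and $\zeta=\Gamma_b-\Gamma$ is $O(\tau)$ at $t_1T$ and $t_2T$.

The average of $\dot\zeta$ between these times is $O(m\tau/T)$. The geodesic equation gives $|\ddot\zeta|\le Cm^{-9}(|\zeta|+|\dot\zeta|)$. Integrating and absorbing the small terms yields $|\dot\zeta|\le Cm\tau/T$ on $[0,T]$, and so
$$|\Gamma_b-\Gamma|\le s:=Cm\tau\qquad\text{on }[0,T].$$
Note that $s\ll h/\theta\le2\ell$. Both geodesics have nearly constant velocity. Hence the Euclidean distance between two points of either one grows at a rate between $1/2$ and $2$ as they move apart. There are two cases.

*Case A: one of $T_\pm$ lies in $(3s,T-3s)$.* The corresponding endpoint $z$ of $b$ is within $s$ of $z_0=\Gamma(T_\pm)$. The segments $[x,z]$ and $[z,y]$ are nondegenerate, shorter than $e$, and within $h/\theta$ of it. They are pieces of $e$, so they are exact.

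*Case B: $T_-\le3s$ and $T_+\ge T-3s$.* Then $e$ lies within $Cs+h\le h/\theta$ of $b$. It is not a piece of $b$, so $|b|\le\ell$. Since $|\Gamma_b(T)-\Gamma_b(0)|\ge\ell-2s$, this forces $T_-\ge-Cs$ and $T_+\le T+Cs$. The endpoints of the exact chord $b$ are thus within $Cs$ of $x$ and $y$.

**Step 5. The error at the available radius.** In Case A, move $z$ linearly to $z_0$. In Case B, move the endpoints of $b$ linearly to $x$ and $y$. By Lemma 3.1(a), the intermediate geodesics stay within $Cs$ of $\gamma$, and hence within $Cmw$ of $e$.

Suppose one of them meets the support of an earlier $\phi_{b'}$. Then $b'\in\mathcal N$ by (5.1). Moreover, the intersection lies within $Cmh$ of the part of $e$ counted by $\alpha(e,b')$, so it has length at most $C(\alpha(e,b')\ell+mh)$. Since $h\le2\theta\ell$, Lemma 3.2 gives $|D^2E_f|\le CS\ell$ throughout the motion. By Taylor's formula, at the end of the motion,
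$$|E_f|\le CS\ell s^2,\qquad|\nabla E_f|\le\Delta:=CS\ell s.\tag{5.4}$$
In Case B this proves (5.3).

In Case A, (5.4) holds at $(x,z_0)$ and at $(z_0,y)$. Let $v_1,v_2$ be the Euclidean unit directions of these two segments. The endpoint gradients of $\mathrm d_f$ along $\Gamma$ are $\pm\exp(f)\dot\Gamma/|\dot\Gamma|$. Comparing them at $z_0$ gives $|v_1-v_2|\le2\Delta$. The direction of $y-x$ lies between $v_1$ and $v_2$, so comparing at $x$ and $y$ gives $|\nabla E_f(x,y)|\le C\Delta$. Since $z_0$ lies on $\gamma$,
$$E_f(x,y)=E_f(x,z_0)+E_f(z_0,y)+O(\ell\Delta^2).$$
This proves (5.3) in Case A as well.

**Step 6. The correction.** Set $\Lambda_e=m^5S$. If $\tau=0$, then $e$ is already exact by (5.3), and we take $\phi_e=0$. Otherwise take $\phi_e$ from Lemma 3.3 with $\lambda=Cm^4S$.

Property (I1) holds. The supports of $\phi_e$ and its translates miss $\mathcal G$, so all earlier geodesics and their lengths are preserved. The new geodesic of $e$ moves by at most $C\Lambda_e\tau\le w/2$. It misses the other translates of the support, which are at least $0.2$ away. This gives (I2).

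Separating the terms of $S$ according to whether $\alpha(e,b)\ge\theta$, we obtain
$$\Lambda_e\le m^7\max\big(\{\theta^\delta\}\cup\{\Lambda_b:\ b\text{ is long and }e\text{ leans on }b\}\big).$$
Iterate this bound using Lemma 5.1. The result is $\Lambda_e\le m^{7J}\max\{\theta^\delta,\Lambda_{e_0}\}=m^{-10}$, which is (I3).

**Conclusion.** There are finitely many translation classes, so the final $f$ is smooth and periodic, and it satisfies (5.2). The distance between two sample points in $\mathbb T$ is the minimum of $\mathrm d_f$ over their chords with $\|y-x\|_\infty\le0.6$. All of these are exact except the targets. By Lemma 2.1(a), the target still realizes $|X_1X_2|_f$. Step 1 and the choice of $\beta$ give the stated increase. ∎

## 6. Regularity above the sample spacing

*Proof of Theorem 1.3.*

**Lower bound.** Apply Theorem 1.1 to $N=\lceil n\log^3n\rceil$ uniform points $Y_1,\dots,Y_N$. Every ball or box of diameter at most $1/2$ and volume at least $1/(n\log n)$ contains one of $n^{O(1)}$ fixed sets with $9/10$ of its volume. By Chernoff's inequality, with high probability every such ball or box $K$ contains at least $\frac34N\operatorname{vol}(K)$ of the points. Fix a realization with both properties, and put
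$$\mu=\Big(1-\frac{\log n}n\Big)\frac1N\sum_i\delta_{Y_i}+\frac{\log n}{2n}(\delta_{Y_1}+\delta_{Y_2}).$$
This measure is regular above scale $n^{-1/d}$ for both the flat and the perturbed metric.

Use the same sample from $\mu$ in the two models. With probability $1-o(1)$, each of $Y_1,Y_2$ is drawn between $1$ and $C\log n$ times. The edge probabilities differ only between copies of these two points, and there by $O(N^{-2/(d-2)})$. Thus the two graphs can be coupled to agree with probability $1-o(1)$, while one sampled distance differs by at least $N^{-2/(d-2)-\varepsilon}$. No estimator achieves a third of this error with probability $2/3$ in both models. Finally, $\varepsilon$ is arbitrary.

**Upper bound.** We use the following result [HJM26b, Theorem 1.1; formally, Theorem 9.4]. Suppose the link is monotone and bi-Lipschitz near $0$, and balls of radius $r$ have mass at least a nondecreasing function $\Phi(r)\ge0$. If $r$ is below a constant and $\mathsf s_nn\Phi(r)r^2\ge C\log n$, then with high probability one can compute, for every vertex $i$, a set of at least $cn\Phi(r)$ vertices located in $B(X_i,Cr)$.

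Put $\xi=(\log^2n/n)^{1/(d+4)}$. Split the vertices into three nearly equal blocks and apply this result inside each, with $r=\xi$. With high probability each block is $\xi$-dense in $M$.

Given $i,k$, use the clusters $U$ of a block containing neither. Let $a(i,U)$ be $\mathrm p^{-1}$ of the edge density between $i$ and $U$, truncated to the range of $\mathrm p$. These edges were not used to form $U$. Hoeffding's inequality and Taylor's formula give, simultaneously for all $i$ and $U$,
$$a(i,U)=\frac1{|U|}\sum_{l\in U}|X_iX_l|+O(\xi^2).$$
Define
$$\hat d_-=\max_U\big(a(i,U)-a(k,U)\big),\qquad\hat d_+=\min_U\big(a(i,U)+a(k,U)\big),$$
and write $t=|X_iX_k|$. The triangle inequality gives $\hat d_-\le t+C\xi^2$ and $t-C\xi^2\le\hat d_+\le t+C\xi$.

If $t\le1/10$, extend the geodesic by $1/10$ beyond $X_k$. At its endpoint, $z\mapsto|X_iz|-|X_kz|$ attains its maximum $t$, and its Hessian is bounded nearby. A cluster there gives $\hat d_-\ge t-C\xi^2$.

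If $t\ge1/20$, Toponogov's hinge comparison gives $|X_iz|+|X_kz|\le t+C\xi^2$ within $C\xi$ of a midpoint. So $\hat d_+\le t+C\xi^2$.

Output $\hat d_+$ if it exceeds $0.07$, and $\hat d_-$ otherwise. ∎

## 7. Regularity at all scales

*Proof of Theorem 1.5.* Fix $\varepsilon>0$, put $q=d-2$, and reset the parameters:
$$h=n^{-(9/5+\varepsilon)/q},\quad D=n^{-1/(5q)},\quad w=(h^3/D)^{1/2},\quad N=\lceil n^{6/5}\rceil,\quad\lambda=1/\log n.$$
Thus $w\ll h\ll D$ and $w^q\le n^{-13/5}$.

Let $P=0$ and $Q=(\frac14,0,\dots,0)$. Let $\pi$ drop the first coordinate, and call the circle $\{\pi z=0\}\subset\mathbb T$ the *axis*. Let $f_\pm$ be the periodization of $\pm\lambda^2h^2\chi(4z_1)\psi(\pi z/h)$. Then
$$|PQ|_{f_+}-|PQ|_{f_-}\ge c\lambda^2h^2.\tag{7.1}$$

The *lifts* of a pair $a=\{x,y\}$ of distinct points of $\mathbb T$ are the straight segments joining them whose displacement has sup norm at most $0.6$. The pair is *crossing* if some lift meets the support of $f_\pm$. It is *wide* if $\pi x$ and $\pi y$ are at least $D$ apart. Put $p_\pm(a)=\mathrm p(|xy|_{f_\pm})$.

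**Step 1. Overcorrecting a wide pair.** A lift of a wide pair is within $D/10$ of the axis only on a parameter interval of length at most $1/5$. So one of its parts with parameters $[0.1,0.3]$ and $[0.7,0.9]$ avoids this neighborhood. Call that part its *core*. Cores are at least $D/10$ from $x,y,P,Q$. Choose $\phi_a\ge0$ supported within $w$ of the cores, with $\phi_a\ge w^2$ on them and $|D^i\phi_a|\le Cw^{2-i}$.

A lift of length $\ell$ spends a fraction $O(h/D)$ in the support of $f_\pm$. Along it, therefore, $\int|f_\pm|\le C\lambda^2w^2\ell$ and $\int|\nabla f_\pm|\le C\lambda^2w\ell$. Lemma 3.1 gives, for every lift,
$$|E_{f_\pm}|\le C\lambda^2w^2\ell,\qquad E_{f_\pm+\lambda\phi_a}\ge c\lambda w^2\ell,\qquad E_{f_\pm-\lambda\phi_a}\le-c\lambda w^2\ell.$$
Take minima over the lifts and use that $\mathrm p$ is bi-Lipschitz. By the intermediate value theorem, there are $t_a^\pm\in[-\lambda,\lambda]$ with
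$$\mathrm p\big(|xy|_{f_\pm+t_a^\pm\phi_a}\big)=2p_\mp(a)-p_\pm(a).\tag{7.2}$$
With or without this correction, the geodesics stay within $w$ of their lifts.

**Step 2. The two models.** We repeatedly use one observation. Fix a segment $\sigma$ and a point $x$, and let $y$ be uniform. If a lift passes within $r$ of $\sigma$ at a parameter at least $t$, measured from $x$, then $y$ lies within $r/t$ of one of $O(1)$ planes. This has probability at most
$$C(r/t)^q.\tag{7.3}$$
In particular, a pair of independent uniform points has a lift within $r$ of $\sigma$ with probability $O(r^q)$.

Draw independent uniform *atoms* $Y_1,\dots,Y_N$. Put $F_\pm=f_\pm+\sum_at_a^\pm\phi_a$, where the sum is over the wide crossing pairs of atoms.

Fix a point. By (7.3), the probability that cores of $k$ disjoint pairs come within $2w$ of it is at most $(CN^2w^q)^k\le(Cn^{-1/5})^k$. For $k$ pairs sharing an atom, the probability is at most $N(CNw^q)^k$. Take $k$ to be a large constant and a union bound over a $w$-net. With high probability the supports then have bounded overlap, so $\|F_\pm\|_{C^2}\le C\lambda$. If this fails, replace $F_\pm$ by $f_\pm$.

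Sample the vertices as follows. Each vertex $i$ draws a uniform index $\iota(i)\in\{1,\dots,N\}$. With probability $(\log n)/n$ it is a *pole*, placed uniformly on $\{P,Q\}$. Otherwise a fair coin makes it either *free*, placed uniformly on $\mathbb T$, or *atomic*, placed at $Y_{\iota(i)}$. Given the atoms, this is an i.i.d. sample from a measure $\mu\ge\frac13\operatorname{vol}$. Hence both models satisfy conditions 1–4 with $\rho=0$.

**Step 3. The crossing pairs form stars.** Call a vertex *shared* if another vertex has the same index $\iota$. Let $\mathcal B$ be the event that every crossing pair of vertices, other than a pair of poles, is wide, consists of unshared non-poles, and has a vertex in no other crossing pair.

By (7.3), the expected numbers of violations are as follows.

- Crossing pairs with exactly one pole: $O(nh^q\log n)$.
- Crossing pairs of non-poles that are not wide: $O(n^2h^qD^{d-1})=O(n^{-\varepsilon})$. Indeed, for each displacement, the starting points that give a crossing have volume $O(h^q)$.
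- Crossing pairs of non-poles with a shared vertex: $O(n^2h^q\,n/N)=O(n^{-\varepsilon})$.
- Among the unshared non-poles, vertices at least $D/2$ from the axis that lie in two crossing pairs: $O(n^3h^q(h/D)^q)=O(n^{-2/5})$.

Every wide pair has an endpoint at least $D/2$ from the axis. Hence $\Pr(\mathcal B)=1-o(1)$.

**Step 4. The corrections disturb no other pair.** With high probability, no lift of a sampled pair $a'$ comes within $3w$ of a core of a corrected pair $a\ne a'$. To see this, note that the expected number of corrected pairs is $O(N^2h^q)=O(n^{3/5-\varepsilon})$, and apply (7.3).

- If neither point of $a'$ is in $a\cup\{P,Q\}$, the expected count is $O(N^2h^q\,n^2w^q)=O(n^{-\varepsilon})$.
- If exactly one is, that point is at least $D/10$ from the core. The expected count is $O(N^2h^q\,n(w/D)^q)=O(n^{-4/5})$.
- If $a'$ joins $P$ or $Q$ to an atom of $a$, condition on that atom and apply (7.3) to the other one. The expected count is $O(N^2w^q)=o(1)$.
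- The pair $\{P,Q\}$ lies on the axis, which the cores avoid.

By Lemma 3.1(a) and (7.2), the graph for $F_\pm$ therefore agrees with probability $1-o(1)$ with the following *ideal graph*. A wide crossing pair of atomic vertices has edge probability $\mathsf s_n(2p_\mp-p_\pm)$. Every other pair has edge probability $\mathsf s_np_\pm$.

**Step 5. Comparing the ideal graphs.** Condition on $\iota$, the poles, all vertex positions, and the coins of the shared vertices. This determines $\mathcal B$. The remaining coins are still independent and fair, because an unshared non-pole has an independent uniform position under either outcome.

On $\mathcal B$, the crossing pairs of non-poles form vertex-disjoint stars. If the center of a star is free, its edges are independent with probabilities $\mathsf s_np_\pm$. If the center is atomic, averaging over the coins of the leaves makes its edges independent with probabilities
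$$\tfrac12\mathsf s_np_\pm+\tfrac12\mathsf s_n(2p_\mp-p_\pm)=\mathsf s_np_\mp.$$
So each star has the same law in the two models. Non-crossing pairs have $p_+=p_-$. Pairs of poles contribute $O(h^2\log^2n)$ to the expected total variation distance.

The joint laws of the positions and the graph, averaged over the atoms, are thus $o(1)$ apart in total variation. Both $P$ and $Q$ are sampled with high probability, and (7.1) also holds for $F_\pm$. An estimator with error below $c\lambda^2h^2/3$ with probability $2/3$ on every instance would distinguish the two laws. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix A. Geometric estimates

The geodesic equation of $\exp(2f)|dx|^2$ is
$$\ddot\gamma=G_f(\gamma,\dot\gamma),\qquad G_f(z,\nu)=|\nu|^2\nabla f(z)-2\langle\nabla f(z),\nu\rangle\nu.$$
For bounded velocities, $G_f$ is $C\eta$-Lipschitz. If $\zeta(0)=\zeta(1)=0$, then
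$$\|\zeta\|_\infty\le\|\dot\zeta\|_\infty\le\|\ddot\zeta\|_{L^1},\qquad\dot\zeta(0)=-\int_0^1(1-t)\ddot\zeta\,dt,\qquad\dot\zeta(1)=\int_0^1t\,\ddot\zeta\,dt.\tag{A.1}$$
In particular, a minimizing geodesic has $|\dot\gamma-v|\le C\eta\ell$.

*Proof of Lemma 3.1.* A Jacobi field, or the difference of two geodesics of length at most $2L$, satisfies $|\ddot\zeta|\le C\eta(|\zeta|+|\dot\zeta|)$. Subtracting the affine interpolant and applying (A.1) gives $\|\zeta\|_{C^1}\le C(|\zeta(0)|+|\zeta(1)|)$. Together with Hopf–Rinow and the implicit function theorem, this proves (a).

In (b), we have $\ddot\zeta=G_\phi(\gamma_f,\dot\gamma_f)+O(\eta\|\zeta\|_{C^1})$. The first term has $L^1$ norm $O(\ell I)$. Its component orthogonal to $v$ is $\ell^2\nabla^\perp\phi+O(\eta\ell^2|\nabla\phi|)$. Now apply (A.1).

For (c), the first variation formula gives
$$\frac{d}{ds}\mathrm d_{f+s\phi}=\mathrm d_{f+s\phi}\int_0^1\phi(\gamma_{f+s\phi})\,dt,\qquad\mathrm d_{f+s\phi}=(1+O(\eta))\ell.$$
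By (b), $|\phi(\gamma_{f+s\phi})-\phi(\gamma_f)|\le C\ell I|\nabla\phi(\gamma_f)|+C\ell^2I^2$. Integrate in $t$ and $s$. ∎

*Proof of Lemma 3.2.* Put
$$\Theta=\frac{\dot\gamma(1)-v}{\ell}=\frac1\ell\int_0^1t\,G_f(\gamma,\dot\gamma)\,dt,$$
and let $\partial$ denote differentiation in the endpoints. By Lemma 3.1(a),
$$|\Theta|\le C\ell h,\qquad|\partial\Theta|\le C\Big(h+\ell\int_0^1|D^2f(\gamma)|\,dt\Big).$$
With $\hat v=v/\ell$, we have
$$\nabla_yE_f=\exp(f(y))\frac{\hat v+\Theta}{|\hat v+\Theta|}-\hat v.$$
This is a smooth function of $(f(y),\hat v,\Theta)$ that vanishes for every unit $\hat v$ when $f(y)=0$ and $\Theta=0$. Since $|\partial\hat v|\le C/\ell$,
$$|\partial\nabla_yE_f|\le C\big(|\nabla f(y)|+|\partial\Theta|+(|f(y)|+|\Theta|)/\ell\big).$$
Either hypothesis gives $|f(y)|\le\ell h$. The argument for $\nabla_xE_f$ is symmetric. ∎

*Proof of Lemma 3.3.* Let $\psi\ge0$ be smooth, radial, and supported in the unit ball, with integral $1$ along every line through $0$. For $\xi=(a,\nu_0,\nu_1)\in\mathbb R\times v^\perp\times v^\perp$, put $\nu(t)=(1-t)\nu_0+t\nu_1$ and
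$$\phi_\xi(z)=\ell\tau\int_\Omega\psi(Z_t)\big(a+\langle\nu(t),Z_t\rangle\big)\,dt,\qquad Z_t=\frac{z-\gamma_f(t)}\tau.$$
For each $z$, only an interval of length $O(\tau/\ell)$ contributes. Thus $|D^i\phi_\xi|\le C|\xi|\tau^{2-i}$, and the support is as required.

Define $k(t')=\frac\ell\tau\int_\Omega\psi((t'-t)v/\tau)\,dt$. Then $0\le k\le1$ and $\int_0^1k\ge1/8$. At $z=\gamma_f(t')$, the contributing terms have $Z_t=(t'-t)v/\tau+O(\eta)$. Since $\psi$ is radial and $\nu\perp v$,
$$\phi_\xi(\gamma_f)=\tau^2\big(ak+O(\eta|\xi|)\big),\qquad\nabla^\perp\phi_\xi(\gamma_f)=\tau\big(k\nu+O((\eta+\tau/\ell)|\xi|)\big).$$
Consider the continuous map
$$\Psi(\xi)=\Big(\frac{E_{f+\phi_\xi}}{\tau^2\ell},\ -\frac{\dot\gamma_{f+\phi_\xi}(0)^\perp}{\tau\ell^2},\ \frac{\dot\gamma_{f+\phi_\xi}(1)^\perp}{\tau\ell^2}\Big).$$
The hypotheses give $|\Psi(0)|\le C\lambda$. By Lemma 3.1,
$$\Psi(\xi)=\Psi(0)+\mathbf A\xi+O\big((\eta+\tau/\ell+|\xi|)|\xi|\big),\qquad\mathbf A\xi=\Big(a\!\int k,\ \int(1-t)k\nu,\ \int t\,k\nu\Big).$$
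Because $0\le k\le1$, $\int k\ge1/8$, and $\nu$ is affine,
$$\langle\mathbf A\xi,\xi\rangle=\int k\,(a^2+|\nu|^2)\ge c_0|\xi|^2$$
for an absolute constant $c_0>0$. When $\eta$, $\tau/\ell$, and $\lambda$ are small, the map $\xi\mapsto\xi-\mathbf A^{-1}\Psi(\xi)$ therefore sends a ball of radius $C\lambda$ into itself. Brouwer's theorem gives a zero of $\Psi$ in that ball.

At this zero, the geodesic has length $\ell$ and points along $v$ at both ends. Since $f+\phi_\xi$ vanishes at $x$ and $y$, the segment is exact. ∎
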